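# Low-Rank Plus Sparse Matrices That No Efficient Algorithm Recovers from Compressive Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an $N\times N$ matrix $\mathbf M=\mathbf L+\mathbf S$, with $\mathbf L$ of rank $r$ and $\mathbf S$ having $K$ nonzero entries, can be recovered efficiently from roughly $rN+K$ linear measurements. Assuming exponential hardness of worst-case lattice problems, we show that it cannot, for any choice of measurement operator. For every polynomial running time we construct matrices with incoherent $\mathbf L$ and evenly spread $\mathbf S$ that are determined by $O(N^{2-c})$ measurements. Yet every decoder with that running time, given $p$ measurements, has relative squared error at least $1-p/N^2-o(1)$. This holds even for adaptive measurements and exponentially small noise. For each fixed operator we find the best efficiently achievable error: it is that of ridge regression, which ignores both structures. A second construction, based on subexponential hardness of learning with errors, covers measurements with no noise.

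## 1 Introduction

Compressive acquisition rests on the principle that the cost of measuring a signal should be set by its number of parameters. For sparse vectors and for low-rank matrices, efficient algorithms achieve this. Waters, Sankaranarayanan, and Baraniuk [22] proposed the same goal for the sum of the two models. Given $\mathbf y=\mathcal A(\mathbf M)+\mathbf e\in\mathbb R^p$, their SpaRCS algorithm attacks

$$\text{(P1)}\qquad \min\|\mathbf y-\mathcal A(\mathbf L+\mathbf S)\|_2\quad\text{subject to}\quad \operatorname{rank}(\mathbf L)\le r,\ \|\mathbf S\|_0\le K,$$

and their rule of thumb takes $p$ to be a small multiple of the parameter count. Three lines of later work bear on this goal.

**Recovery guarantees:** Wright et al. [23] show that $O((rN+K)\log^2N)$ random measurements suffice when $\mathbf L$ is incoherent and $\mathbf S$ has random support and signs. Tanner and Vary [19] obtain a similar count for deterministic $\mathbf S$ when $\mu r\sqrt K\lesssim N$, where $\mu$ is the incoherence of $\mathbf L$. These hypotheses make the two components identifiable. A camera needs only their sum, which is determined without such hypotheses.

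**Hardness of separation:** Chen [7] shows that splitting a fully observed $\mathbf M$ into its components can be as hard as finding a planted clique. This does not obstruct the recovery of $\mathbf M$ itself.

**Simultaneous structure:** For matrices that are at once sparse and low rank, the natural convex programs need too many Gaussian measurements [15]. That gap disappears when the operator is redesigned [3].

These results leave open whether some operator and some efficient decoder recover the sum at the parameter count. The main contribution of this paper is a negative answer under lattice assumptions. On the matrices we construct, the low-rank plus sparse model gives an efficient decoder asymptotically no advantage over having no model. We know of no earlier lower bound for (P1) of this kind that holds for every operator.

## 2 Background

**Model of computation:** Decoders and tests are randomized Boolean circuits that read finitely many bits of each real input. They may depend arbitrarily on $\mathcal A$. The *advantage* of a test is the difference between its acceptance probabilities under two distributions. We describe reductions in real arithmetic. Each real number they hand to a circuit is uniform or carries independent Gaussian noise, so polynomially many bits of precision reproduce all probabilities up to exponentially small errors. Distances between distributions are in total variation, and logarithms are natural.

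**Lattice assumptions:** Let $\lambda_1(\Lambda)\le\dots\le\lambda_d(\Lambda)$ be the successive minima of a lattice $\Lambda\subset\mathbb R^d$, given by an integer basis of polynomial bit length.

**Assumption 2.1 (Shortest independent vectors)** *There is $a>0$ such that, for all large $d$, no quantum circuit of size $e^{ad}$ finds, with probability $1/2$ for every $\Lambda$, $d$ linearly independent lattice vectors of length at most $d^8\lambda_d(\Lambda)$.*

Known algorithms for polynomial approximation factors on general lattices take exponential time; see [10] for recent exponents. Our result for noiseless measurements uses a classical, subexponential assumption instead.

**Assumption 2.2 (Learning with errors [17])** *Let $t=\lceil d^{0.1}\rceil$, $q=2^t$, and let $\mathbf s\in\mathbb Z_q^d$ be uniform. Consider samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod q)$, with $\mathbf a$ uniform and $e$ a rounded $\mathcal N(0,q)$ variable. For all large $d$, no circuit of size $2^{d^{0.8}}$ distinguishes these from uniform samples with advantage $2^{-d^{0.8}}$.*

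**Earlier techniques:** Over finite fields, Alekhnovich [1] connected hardness of decoding to the pseudorandomness of low-rank plus sparse matrices. That argument needs modular arithmetic. Over the reals, Alman and Williams [2] showed that Walsh–Hadamard matrices are low rank plus sparse, by matching a periodic function with a polynomial on the typical range of an inner product. We apply their idea to the continuous learning with errors problem of Bruna et al. [6]. Related reductions give hardness of learning halfspaces [9, 20] and periodic neurons [18]. The passage from samples to matrices is the synthesizer argument of [4, 14].

These tools alone give a matrix that looks random only after dense noise is added, and dense noise lies outside the model. Our main new step is to generate that noise from within the model.

## 3 Computationally incompressible low-rank plus sparse matrices

### 3.1 Construction

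Algorithm 1 sums many levels of geometrically decreasing amplitude. Once a level looks random, it contains a Gaussian component that hides the level above it. True noise is therefore needed only beneath the last level.

> **Algorithm 1:** $(\mathbf L,\mathbf S)=\text{Cascade}(N,\epsilon,A)$, for $0<\epsilon\le1/2$ and $A\ge6$
>
> Constants: choose $\delta\in(0,1)$ with $A\delta\log(4e/\delta)=\epsilon/2$, and set
> $$\tau=\tfrac{\delta}{4e}e^{-4/(A\delta)},\qquad c=\min\{\epsilon/3,\ A\tau^2/6\}.$$
> Sizes: $d=\lceil A\log N\rceil$, $\ \omega=T=4d$, $\ b=2\lceil N^c\rceil$, $\ \rho_\ell=\sqrt{6/T}\,2^{-\ell}$.
>
> Profile: let $P$ be the Taylor polynomial of $\sin$ of order $D=\lfloor\delta d\rfloor$. Put $f(z)=P(z)$ for $|z|\le\omega\tau$ and $f(z)=\sin z$ otherwise.
>
> Sampling: draw independent uniform unit vectors $\mathbf u_i^{\ell t},\mathbf v_j^{\ell t}\in\mathbb R^d$ for $i,j\le N$, $\ell\le b$, $t\le T$.
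>
> Output:
> $$M_{ij}=\sum_{\ell,t}\rho_\ell f(\omega\langle\mathbf u_i^{\ell t},\mathbf v_j^{\ell t}\rangle),\qquad L_{ij}=\sum_{\ell,t}\rho_\ell P(\omega\langle\mathbf u_i^{\ell t},\mathbf v_j^{\ell t}\rangle),\qquad \mathbf S=\mathbf M-\mathbf L.$$

### 3.2 Performance limits

We first describe the matrices produced.

**Definition 3.1 (Regular matrix)** *A matrix $\mathbf L+\mathbf S$ is $(\epsilon,c)$-regular if:*

1. *$r=\operatorname{rank}(\mathbf L)\le N^\epsilon$;*
2. *every row of the two $N\times r$ matrices of singular vectors of $\mathbf L$ has squared norm at most $2r/N$;*
3. *every row and column of $\mathbf S$ has at most $N^{1-c}$ nonzero entries;*
4. *all entries of $\mathbf L$ and $\mathbf S$ have magnitude at most $N^\epsilon$.*

Thus $\mathbf L$ has incoherence $\mu\le2$, and $rN+K=O(N^{2-c})$.

**Lemma 3.2** *With probability $1-o(1)$, the matrix $\mathbf M$ of Algorithm 1 is $(\epsilon,c)$-regular and $\|\mathbf M\|_F^2=(1+o(1))N^2$. Its entries are pairwise independent, with mean zero and common variance $1+o(1)$.*

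Let $\eta=2^{-b}$, and let $\mathbf G$ be a standard Gaussian matrix. Let $\nu$ be the law of $\sum_{\ell,t}\rho_\ell\sin\Theta_{\ell t}+\eta g$, where the angles are uniform, $g\sim\mathcal N(0,1)$, and all are independent. The following is the key lemma.

**Lemma 3.3** *Under Assumption 2.1 there is $A_0$ with the following property. If $C\ge1$, $A\ge A_0C$, and $N$ is large, then no circuit of size $N^C$ distinguishes $\mathbf M+\eta\mathbf G$ from a matrix of independent $\nu$-distributed entries with advantage $1/N$.*

We normalize the measurement noise to unit variance, so the scale of $\mathcal A$ sets the signal-to-noise ratio. Define

$$\Delta(\mathcal A)=\operatorname{tr}\,(\mathcal I+\mathcal A^*\mathcal A)^{-1}\ \ge\ N^2-p.$$

**Theorem 3.4 (Efficient decoders cannot beat ridge regression)** *Suppose Assumption 2.1 holds. For every $\epsilon\in(0,1/2]$ and $C\ge1$ there is $A$, and hence $c>0$, such that the matrix $\mathbf M$ of Algorithm 1 has the following property. Let $\mathcal A:\mathbb R^{N\times N}\to\mathbb R^p$ be any linear operator with $p\le N^2$ and $\|\mathcal A\|\le2^{N^c}$. Let $\mathbf y=\mathcal A(\mathbf M)+\mathbf e$ with $\mathbf e\sim\mathcal N(0,\mathbf I_p)$.*

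*(a) Every decoder of size $N^C$ satisfies, with probability $1-o(1)$,*

$$\|\widehat{\mathbf M}-\mathbf M\|_F^2\ \ge\ \Delta(\mathcal A)-o(N^2).\tag{1}$$

*(b) The estimate $(\mathcal I+\mathcal A^*\mathcal A)^{-1}\mathcal A^*\mathbf y$ has mean squared error $(1+o(1))\Delta(\mathcal A)$.*

*(c) If a circuit of size $N^C$ chooses the $p$ functionals adaptively, each of norm at most $2^{N^c}$, then (1) holds with $N^2-p$ in place of $\Delta(\mathcal A)$.*

*The $o(\cdot)$ terms are uniform over operators and decoders.*

The obstruction is purely computational, as the next statement shows.

**Proposition 3.5** *There is an operator $\mathcal A_0$ with $p=O(N^{2-c})$ orthonormal rows such that all $(\epsilon,c)$-regular $\mathbf M,\mathbf M'$ obey*

$$\|\mathbf M-\mathbf M'\|_F\le N^2\|\mathcal A_0(\mathbf M-\mathbf M')\|_2+1/N.$$

**Phase transition:** Take $\mathcal A=N^4\mathcal A_0$. With high probability the true matrix is regular and has residual at most $N$, and every regular matrix with such a residual is within $3/N$ of it. From the same data, a decoder of size $N^C$ has error at least $(1-o(1))N$, which is the error of returning zero. As $p$ grows, its relative squared error stays above the line $1-p/N^2-o(1)$, so it has no phase transition at any measurement ratio below one. In particular, no polynomial-time method stably recovers all regular matrices from $(rN+K)N^{o(1)}$ measurements.

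**Noiseless measurements:** With a smaller gap, we can remove the noise altogether, allow nonlinear encoders, and use one distribution for all polynomial running times.

**Theorem 3.6 (Sign matrices)** *Suppose Assumption 2.2 holds, and put $K=N^2\exp(-(\log N)^{1/8})$. There is a random $\mathbf M\in\{\pm1\}^{N\times N}$ with these properties.*

*(a) With probability $1-o(1)$, $\mathbf M$ is a real matrix of rank $N^{o(1)}$ plus a $K$-sparse matrix. Exhaustive search recovers it with probability $1-o(1)$ from $O(K\log N)$ measurements with $\pm1$ coefficients.*

*(b) Every polynomial-size test has advantage $o(1)$ between $\mathbf M$ and a uniform sign matrix.*

*(c) If polynomial-size circuits encode $\mathbf M$ into $B$ bits and decode it, then with probability $1-o(1)$ the fraction of correct entries is at most $\frac12+\sqrt B/N+o(1)$.*

Exact measurements with polynomially bounded integer coefficients occupy $B=O(p\log N)$ bits. So $(rN+K)\operatorname{polylog}N$ of them leave an efficient decoder no better off than guessing.

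All proofs are in the appendices.

## 4 Applications

**Video and hyperspectral compressive sensing:** The experiments of [22] use permuted noiselets, applied to a whole data cube or to one frame at a time. Theorem 3.4 covers both designs, as well as cameras that adapt their patterns to earlier readings. It makes no claim about natural scenes. It shows that a guarantee for such scenes must use more than low rank, incoherence, and a small, evenly spread foreground. Randomness of $\mathbf S$ as in [23], or a joint restriction on $r$ and $K$ as in [19], cannot simply be dropped.

**Robust matrix completion:** Let $\mathcal A$ be a large multiple of any sampling operator, and let the decoder copy the observed entries. By (1), its squared error on the missing entries is at least their number minus $o(N^2)$. Even after seeing 99% of $\mathbf M$, it predicts the rest no better than by filling in zeros.

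**Matrix rigidity:** A matrix is rigid if it is not low rank plus sparse. At the parameters of Theorem 3.6, no polynomial-size test accepts a constant fraction of sign matrices while accepting only matrices that are rigid over $\mathbb R$. This is a real counterpart of the finite-field barrier in [1], in a weaker parameter range.

## 5 Conclusion

Under lattice assumptions, the sum of two efficiently recoverable models need not be efficiently recoverable from any compressive measurements. The results are asymptotic, and the exponent $c=(\epsilon/A)^{O(1/\epsilon)}$ decreases with the running time allowed. We have not shown that one $c>0$ works for all polynomial running times. Locating the exact boundary in $(r,K)$ between the tractable and hard regimes also remains open.

## Appendix A: Proof of Lemma 3.2

**Approximation:** Taylor's theorem and $D+1\ge\delta d$ give

$$\sup_z|f(z)-\sin z|\le\Big(\frac{e\omega\tau}{D+1}\Big)^{D+1}\le(4e\tau/\delta)^{\delta d}=e^{-4d/A}\le N^{-4}.\tag{2}$$

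Also

$$Q:=\sum_{k\le D}\frac{(4d)^k}{k!}\le(4/\delta)^{\delta d}\sum_{k}\frac{(\delta d)^k}{k!}=(4e/\delta)^{\delta d}=O(N^{\epsilon/2}).$$

We have $|P|\le Q$ on $[-\omega,\omega]$, $|f|\le2$, and $\sum_{\ell,t}\rho_\ell\le\sqrt{6T}$. This proves condition 4 of Definition 3.1.

**Rank and incoherence:** The polynomial $P$ is odd. By the Funk–Hecke formula,

$$P(\omega\langle\mathbf u,\mathbf v\rangle)=\phi(\mathbf u)^\top\mathbf D_0\,\phi(\mathbf v),$$

where $\mathbf D_0$ is diagonal and invertible, and $\phi$ lists orthonormal bases of the spherical harmonics of certain odd degrees at most $D$. Its length is $r_0\le\binom{d+D}{D}\le Q$. We have $\mathbb E\phi=0$ and $\mathbb E\phi\phi^\top=\mathbf I$, and the addition theorem gives $\|\phi\|_2^2\equiv r_0$.

Concatenating the $m=bT=O(N^c\log N)$ terms gives $\mathbf L=\mathbf\Phi\mathbf D\mathbf\Psi^\top$, with $\mathbf D$ invertible of size $r=mr_0\le N^\epsilon$. The rows $\mathbf\Phi_i$ are independent and isotropic, with squared norm $r$. The matrix Chernoff bound [21] gives $\mathbf\Phi^\top\mathbf\Phi\succeq(N/2)\mathbf I$ except with probability $re^{-N/(8r)}$, and likewise for $\mathbf\Psi$. Then $\mathbf L$ has rank $r$ and the same column space as $\mathbf\Phi$. The squared row norms of its left singular vector matrix are $\mathbf\Phi_i^\top(\mathbf\Phi^\top\mathbf\Phi)^{-1}\mathbf\Phi_i\le2r/N$. The same argument applies on the right.

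**Sparsity:** If $S_{ij}\ne0$, one of its $m$ inner products exceeds $\tau$ in magnitude. By the spherical cap bound, this has probability at most $2me^{-d\tau^2/2}\le2mN^{-3c}\le N^{-c}/2$. Given the vectors of row $i$, these events are independent over $j$. Chernoff's bound and a union bound prove condition 3 for rows, and columns are symmetric.

**Moments:** Rotation invariance makes the entries pairwise independent, and they are centered because $f$ is odd. The density of $\langle\mathbf u,\mathbf v\rangle$ is unimodal with maximum $O(\sqrt d)$. Integration by parts gives $\mathbb E\cos(2\omega\langle\mathbf u,\mathbf v\rangle)=O(d^{-1/2})$. With (2), we get $\mathbb EM_{ij}^2=(\frac12+o(1))T\sum_\ell\rho_\ell^2=1+o(1)$. Since $|M_{ij}|=O(\sqrt{\log N})$, Chebyshev's inequality gives the claim about $\|\mathbf M\|_F$. ∎

## Appendix B: Hardness of noisy phases

Put $\gamma=4\sqrt d$ and $\beta=d^{-2}$. A *phase sample* with secret $\mathbf w$ is

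$$(\mathbf x,\ \langle\mathbf x,\mathbf w\rangle+\beta g\bmod2\pi),\qquad\mathbf x\sim\mathcal N(0,\mathbf I_d),\quad g\sim\mathcal N(0,1).$$

A *null sample* has an independent uniform label instead.

**Lemma B.1** *Under Assumption 2.1 there is $a_1\in(0,1)$ such that, for large $d$, no circuit of size $H=e^{a_1d}$ has advantage $1/H$ between null samples and phase samples whose common secret is uniform on the sphere of radius $\gamma$.*

This is an exponential-time form of the reduction in [6], which builds on [16, 17]. We include a proof because we need the quantitative version.

Let $\mathcal D_{\Lambda,s}$ be the distribution on $\Lambda$ with weights $e^{-\pi\|\mathbf a\|^2/s^2}$, and let $\Lambda^*$ be the dual lattice. We use four facts from [13, 17]. The sampling errors and failure probabilities in them are $2^{-\Omega(d)}$.

- **(F1)** If $s>2^{2d}\lambda_d(\Lambda)$, then $\mathcal D_{\Lambda,s}$ can be sampled in polynomial time.
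- **(F2)** Let $\varrho<\lambda_1(\Lambda^*)/2$. Given an oracle that decodes points within $\varrho$ of $\Lambda^*$, a polynomial-time quantum algorithm samples $\mathcal D_{\Lambda,\sqrt d/(\sqrt2\varrho)}$.
- **(F3)** We have $\lambda_1(\Lambda^*)\ge1/\lambda_d(\Lambda)$. If $s\ge\sqrt d\,\lambda_d(\Lambda)$, then $\sum_{\mathbf z\in\Lambda^*\setminus0}e^{-\pi s^2\|\mathbf z\|^2}\le2^{-d}$.
- **(F4)** If $s\ge d\lambda_d(\Lambda)$, then $d^2$ samples from $\mathcal D_{\Lambda,s}$ span $\mathbb R^d$ and have length at most $s\sqrt d$.

*Proof.* Suppose such a circuit exists. Given samples from $\mathcal D_{\Lambda,s}$ with $s\ge d^7\lambda_d(\Lambda)$, we will decode $\Lambda^*$ to radius $\varrho=\sqrt{2d}/s$.

**Step 1: generating samples.** Put $\lambda=\beta/(\sqrt2\gamma)$ and $\kappa=s\sqrt{2\pi/(1+\lambda^2)}$. Let $\mathcal Q_{\mathbf w}$ be the law of a phase sample with noise variance $\beta^2/2+\lambda^2\|\mathbf w\|^2$. This variance equals $\beta^2$ when $\|\mathbf w\|=\gamma$.

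Consider a target $\mathbf t=\mathbf z+\mathbf w/\kappa$, with $\mathbf z\in\Lambda^*$ and $\|\mathbf w\|\le2d^4$. Draw $\mathbf a\sim\mathcal D_{\Lambda,s}$, set $\tilde{\mathbf a}=\sqrt{2\pi}\,\mathbf a/s$, and with fresh standard Gaussians output

$$\Big(\frac{\tilde{\mathbf a}+\lambda\mathbf g}{\sqrt{1+\lambda^2}},\ \ 2\pi\langle\mathbf a,\mathbf t\rangle+\frac{\beta g}{\sqrt2}\bmod2\pi\Big).$$

The label is congruent to $\sqrt{1+\lambda^2}\langle\tilde{\mathbf a},\mathbf w\rangle+\beta g/\sqrt2$. If $\tilde{\mathbf a}$ were standard Gaussian, the output would have law exactly $\mathcal Q_{\mathbf w}$.

With this unreduced label, the density of the output at any point is a ratio of two lattice sums of Gaussian functions of $\tilde{\mathbf a}$. Their inverse covariances are

$$(1+\lambda^{-2})\mathbf I+2(1+\lambda^2)\beta^{-2}\mathbf w\mathbf w^\top\preceq d^{13}\mathbf I\qquad\text{and}\qquad\mathbf I.$$

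By Poisson summation and (F3), replacing either sum by the corresponding normalized integral causes relative error at most $\sum_{\mathbf z'\in\Lambda^*\setminus0}e^{-\pi s^2\|\mathbf z'\|^2/d^{13}}\le2^{-d}$. So the output is within $O(2^{-d})$ of $\mathcal Q_{\mathbf w}$.

**Step 2: locating $\mathbf w$.** Apply a common random rotation to the vectors $\mathbf x$ before running the circuit. Its acceptance probability under $\mathcal Q_{\mathbf w}$, minus that under the null, is then a function $h(\|\mathbf w\|)$ with $|h(\gamma)|\ge1/H$. The circuit reads at most $H$ samples, and $\mathcal Q_{\mathbf w}$ is within $O(\|\mathbf w-\mathbf w'\|/\beta)$ of $\mathcal Q_{\mathbf w'}$. So $h$ is $O(Hd^2)$-Lipschitz. For arguments above $d^4/2$ the noise variance is $\Omega(d^3)$, which gives $|h|\le e^{-d^2}$.

Now let $\|\mathbf w\|\le\gamma$. This covers the decoding radius, since $\kappa\varrho\le\gamma$. For a coordinate vector $\mathbf e_k$, put

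$$F(x)=h(\|\mathbf w-x\mathbf e_k\|),\qquad I_j=\int_{-d^4}^{d^4}x^jF(x)^2\,dx.$$

The function $F$ is symmetric about $w_k$, so $|I_1-w_kI_0|\le e^{-d^2}$. It takes the value $h(\gamma)$ somewhere in $[-2\gamma,2\gamma]$, so $I_0=\Omega(H^{-4}d^{-2})$.

Step 1 applied to $\mathbf t-x\mathbf e_k/\kappa$ gives a bounded unbiased estimate of $F(x)$, up to the stated sampling error. The product of two independent estimates does the same for $F(x)^2$. Monte Carlo integration with $\operatorname{poly}(H,d)$ samples therefore finds each $w_k$ within $1$, with exponentially small failure probability.

Call the result $\widehat{\mathbf w}$. The new target $2(\mathbf t-\widehat{\mathbf w}/\kappa)$ equals $2\mathbf z+\mathbf w'/\kappa$ with $\|\mathbf w'\|\le2\sqrt d\le\gamma$. After $J$ repetitions we know $\mathbf z$ within $2^{-J}\gamma/\kappa$. For $J=\operatorname{poly}(d)$, rounding in the dual basis recovers $\mathbf z$.

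**Step 3: iterating.** For small $a_1$, the total sampling error $\operatorname{poly}(H,d)2^{-\Omega(d)}$ is $o(1)$, so Step 2 succeeds with probability at least $2/3$. Its answer can be checked. After polynomially many independent repetitions, a union bound shows that one draw of samples and coins decodes all targets of the relevant polynomial bit length, except with probability $2^{-d}$.

This supplies the oracle in (F2), which yields samples from $\mathcal D_{\Lambda,s/2}$. Start from (F1), halve $s$ until $s<1$, and return the shortest spanning set of lattice vectors seen. A stage with $d^7\lambda_d\le s<2d^7\lambda_d$ is reached by valid steps. There (F4) gives independent vectors of length at most $d^8\lambda_d$. The whole circuit has size $\operatorname{poly}(H,d)$, which contradicts Assumption 2.1 when $a_1$ is small. ∎

## Appendix C: Proof of Lemma 3.3

Put $\sigma=1/(8\sqrt d)$. We first move the noise from inside the sine to outside it. The method of sampling from the positive part of a signed kernel follows [12].

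**Lemma C.1** *For large $d$ there is an efficient randomized map that, for every $z\in\mathbb R$, takes $z+\beta g\bmod2\pi$ to within $O(e^{-d})$ of $\mathcal N(\sin z,\sigma^2)$.*

*Proof.* Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, extended to an entire function, and let $R=\sqrt{2d}$. On input $\theta$, draw $\xi\sim\mathcal N(0,1)$ conditioned on $|\xi|\le R$. Write $\sin(\theta+i\beta\xi)=x_0+i\sigma v$. Then $|v|\le\sinh(\beta R)/\sigma=O(1/d)$.

Consider the signed density

$$k(x)=\operatorname{Re}\varphi_\sigma\big(x-\sin(\theta+i\beta\xi)\big)=e^{v^2/2}\varphi_\sigma(x-x_0)\cos\big(v(x-x_0)/\sigma\big).$$

It has integral $1$ and $L^1$ norm at most $2$. It is nonnegative for $|x-x_0|\le\sigma R$, so its negative part has mass $O(e^{-d})$. Output a sample from the normalized positive part. Rejection sampling from $\mathcal N(x_0,\sigma^2)$ does this with acceptance probability at least $1/2$ per trial. The output density is within $O(e^{-d})$ of $k$ in $L^1$.

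It remains to average $k$ over $\zeta=g+i\xi$, noting that $\theta+i\beta\xi\equiv z+\beta\zeta$ modulo $2\pi$. The event $|\zeta|\le R$ has probability $1-O(e^{-d})$, and conditioned on it $\zeta$ is rotation invariant. The map $\zeta\mapsto\varphi_\sigma(x-\sin(z+\beta\zeta))$ is entire. By the mean value property, the conditional average of $k(x)$ is exactly $\varphi_\sigma(x-\sin z)$. The complementary event contributes $O(e^{-d})$ in $L^1$. ∎

**Lemma C.2** *Suppose Assumption 2.1 holds, $C'\ge1$, and $A/C'$ exceeds a sufficiently large constant. For large $N$, circuits of size $N^{C'}$ have advantage at most $N^{-3}$ between*

$$[\sin(\omega\langle\mathbf u_i,\mathbf v_j\rangle)]_{ij}+\sigma\mathbf G\qquad\text{and}\qquad[\sin\Theta_{ij}]_{ij}+\sigma\mathbf G,$$

*where the unit vectors and the angles are independent and uniform.*

*Proof.* Take $N^8$ challenge samples, which are either null or have secret $\gamma\mathbf v$. Keep the first $N$ with $\sqrt d\le\|\mathbf x\|\le\sqrt d+N^{-6}$. Each sample qualifies with probability $\Omega(N^{-6})$, so enough remain except with exponentially small probability. The directions $\mathbf u_i=\mathbf x_i/\|\mathbf x_i\|$ are independent and uniform.

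In the phase case, each label is within distance $\gamma N^{-6}/\beta$ of $\omega\langle\mathbf u_i,\mathbf v\rangle+\beta g\bmod 2\pi$. In the null case, it has the law of $\Theta+\beta g\bmod2\pi$. Lemma C.1 turns the labels into a column of the first or the second matrix, respectively.

Given the $\mathbf u_i$, we can generate further columns of either kind ourselves. Replace the columns one at a time. Each step gives a test of size $N^{O(C')}\le e^{a_1d}$. By Lemma B.1, the total advantage is at most

$$N\big(e^{-a_1d}+O(d^{5/2}N^{-5})+O(Ne^{-d})\big)\le N^{-3}.\qquad∎$$

**Lemma C.3** *The sum $\sum_{t\le T}\sin\Theta_t$ is within $O(e^{-d})$ of $V+2\sigma g$, where $|V|\le T$ and $g\sim\mathcal N(0,1)$ is independent of $V$.*

*Proof.* Let $U$ be uniform on $[-\frac12,\frac12]$. Let $\pi_1$ be the law of $U+2\sigma g$ conditioned on lying in $(-1,1)$, an event of probability at least $1-e^{-2d}$. Its density is at most $4/\pi$. The density of $\sin\Theta$ is at least $1/\pi$ on $(-1,1)$, so the law of $\sin\Theta$ is a mixture $\frac14\pi_1+\frac34\pi_2$.

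Some summand is drawn from $\pi_1$, except with probability $(3/4)^{4d}\le e^{-d}$. Replace the first such summand by an unconditioned copy of $U+2\sigma g$. Let $V$ be $U$ plus the other summands. ∎

*Proof of Lemma 3.3.* In $\mathbf M+\eta\mathbf G$, replace the $m=bT\le N$ terms one at a time by independent matrices $\rho_\ell[\sin\Theta_{ij}]$. Begin at level $\ell=b$ and end at level $1$. The final matrix has independent entries of law $\nu$.

Consider one replacement at level $\ell$. The sum of the unchanged parts is independent of the term being replaced. We claim that this sum is within $O(N^2e^{-d})$ of $\mathbf V+\rho_\ell\sigma\mathbf G'$, with $\mathbf G'$ standard Gaussian and independent of $\mathbf V$. For $\ell=b$, this follows from $\eta\ge\rho_b\sigma$. For $\ell<b$, all of level $\ell+1$ has already been replaced, so Lemma C.3 applies entrywise, and $2\sigma\rho_{\ell+1}=\sigma\rho_\ell$.

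In the presence of $\rho_\ell\sigma\mathbf G'$, changing $f$ to $\sin$ in the current term moves the distribution by at most $N\cdot N^{-4}/\sigma$, by (2). By averaging, we may fix $\mathbf V$ and wire it into the test, discarding the exponentially unlikely event that one of its entries exceeds $N$. What remains is the problem of Lemma C.2, with $C'=O(C)$.

Each replacement therefore costs $O(N^2e^{-d}+\sqrt d\,N^{-3})$. Since $e^{-d}\le N^{-6}$, the total is below $1/N$. ∎

## Appendix D: Proofs of Theorem 3.4 and Proposition 3.5

*Proof of Theorem 3.4.* We first show that $\nu$ is nearly Gaussian. It is the law of $\sum_\ell\sqrt3\,2^{-\ell}W_\ell+\eta g$, where $W_\ell=\sqrt{2/T}\sum_t\sin\Theta_{\ell t}$ has unit variance. The squared coefficients sum to one, so the Shannon–Stam entropy inequality gives

$$k_N:=\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))\le\mathrm{KL}(W_1\,\|\,\mathcal N(0,1)).$$

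The variable $\sin\Theta$ has finite differential entropy. Hence $k_N\to0$ by the entropic central limit theorem [5]. Put $\theta=(k_N+1/N)^{1/3}$.

(a) Define a test on matrices $\mathbf Y$. It runs the decoder on $\mathcal A(\mathbf Y)+\mathbf e$ and accepts if

$$\|\widehat{\mathbf M}-\mathbf Y\|_F^2\le\Delta(\mathcal A)-\theta N^2.$$

Its size is $N^{O(C)}$. Choose $A$ so that Lemma 3.3 applies to this size.

Suppose first that $\mathbf Y$ is standard Gaussian. Given the measurements, it is Gaussian with covariance $\Sigma=(\mathcal I+\mathcal A^*\mathcal A)^{-1}$, and $\|\Sigma\|_F\le N$. By Anderson's inequality, acceptance is most likely when $\widehat{\mathbf M}$ is the conditional mean. A vector $\mathbf x\sim\mathcal N(0,\Sigma)$ satisfies [11]

$$\Pr\big\{\|\mathbf x\|^2\le\operatorname{tr}\Sigma-2\|\Sigma\|_F\sqrt u\big\}\le e^{-u}.$$

So the test accepts with probability at most $e^{-\theta^2N^2/4}$.

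Suppose next that $\mathbf Y$ has independent entries of law $\nu$. Any event $E$ and probability measures $\mathbb P,\mathbb Q$ obey $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. So the test accepts with probability at most

$$\frac{4(k_NN^2+\log2)}{\theta^2N^2}=O(\theta).$$

By Lemma 3.3, it accepts $\mathbf Y=\mathbf M+\eta\mathbf G$ with probability $o(1)$.

Finally, $\|\mathbf G\|_F\le2N$ with probability $1-o(1)$. Given $\mathbf M$ and such a $\mathbf G$, the laws of $\mathcal A(\mathbf Y)+\mathbf e$ and $\mathcal A(\mathbf M)+\mathbf e$ are within $2N\eta\|\mathcal A\|=o(1)$. Also $\|\mathbf Y-\mathbf M\|_F=o(1)$. This proves (1).

(b) By Lemma 3.2, $\mathbf M$ is centered with covariance $v\mathcal I$, where $v=1+o(1)$. The error of the estimate is $-\Sigma\mathbf M+\Sigma\mathcal A^*\mathbf e$. Its mean square is $v\operatorname{tr}\Sigma^2+\operatorname{tr}(\Sigma-\Sigma^2)=(1+o(1))\operatorname{tr}\Sigma$.

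(c) Under adaptive measurements, the posterior of a Gaussian $\mathbf Y$ is still Gaussian. Its covariance is $\Sigma$ for the realized operator, so $\operatorname{tr}\Sigma\ge N^2-p$. Repeat (a) with threshold $N^2-p-\theta N^2$. In the last step, couple the answers one at a time, at total cost at most $2Np\,\eta\,2^{N^c}=o(1)$. ∎

*Proof of Proposition 3.5.* Discretize the singular value decomposition of $\mathbf L$, enumerate the supports of $\mathbf S$, and discretize its values. This gives a net of Frobenius radius $\zeta=N^{-3}/4$ for the regular matrices, of size $N^{O(N^{2-c})}$.

Let $\mathcal A_0$ have $p\ge3$ uniformly random orthonormal rows. For fixed $\mathbf X\neq0$ and $u<1$, the probability that $\|\mathcal A_0(\mathbf X)\|_2^2\le u(p/N^2)\|\mathbf X\|_F^2$ is at most $(eu)^{p/2}$ [8]. With $u=1/(pN^2)$, the inequality $\|\mathbf X\|_F\le N^2\|\mathcal A_0(\mathbf X)\|_2$ fails with probability at most $N^{-p}$. For a suitable $p=O(N^{2-c})$ it therefore holds for all differences of net points, with high probability. Then

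$$\|\mathbf M-\mathbf M'\|_F\le2\zeta+N^2\big(\|\mathcal A_0(\mathbf M-\mathbf M')\|_2+2\zeta\big),$$

which gives the claim. ∎

## Appendix E: Proof of Theorem 3.6

Take $d=\lceil(\log N)^{1.3}\rceil$, with $t,q$ as in Assumption 2.2. Let $\chi(z)=1$ if $z\bmod q\in[0,q/2)$, and $\chi(z)=-1$ otherwise. Draw independent uniform $\mathbf a_i,\mathbf s_j\in\mathbb Z_q^d$ and independent errors $e_{ij}$, and set

$$M_{ij}=\chi(\langle\mathbf a_i,\mathbf s_j\rangle+e_{ij}).$$

(a) For $0\le u<t$, let $Z^{(u)}_{ij}$ count the indices $k\le d$ for which bit $u$ of $a_{ik}s_{jk}\bmod q$ equals one. Each matrix $\mathbf Z^{(u)}$ has real rank at most $dq$, and $\sum_u2^uZ^{(u)}_{ij}\equiv\langle\mathbf a_i,\mathbf s_j\rangle\pmod q$. By Hoeffding's inequality, all $t$ counts lie within $\sqrt{dt}$ of their means, except with probability $2te^{-2t}$.

Interpolate $\chi(\sum_u2^uz_u)$ on the integer points of this box by a real polynomial of total degree at most $2t\sqrt{dt}$. Apply it entrywise to the $\mathbf Z^{(u)}$ to obtain $\mathbf L$. Expanding into monomials gives

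$$\operatorname{rank}(\mathbf L)\le(1+tdq)^{2t\sqrt{dt}}=\exp(O(d^{0.75}))=N^{o(1)}.$$

Except with probability $2^{-d}$, the vector $\mathbf s_j$ has an odd coordinate, and then $\langle\mathbf a_i,\mathbf s_j\rangle$ is uniform. So $e_{ij}$ changes the sign with probability $O(q^{-1/2})$, and $\Pr\{M_{ij}\ne L_{ij}\}=O(2^{-t/2})$. Since $t\ge(\log N)^{0.13}$, Markov's inequality shows that with probability $1-o(1)$ there are at most $K$ sign changes and at most $K$ disagreements with $\mathbf L$.

On this event, $\mathbf M$ is specified by the vectors and the positions of the sign changes. It thus lies in a fixed set of size $\exp(O(K\log N))$. A random $\pm1$ functional separates any two matrices with probability at least $1/2$. So $O(K\log N)$ such functionals are injective on this set with high probability.

(b) Replace the columns one at a time by uniform signs, as in Lemma C.2. Since $2^{d^{0.8}}=N^{\omega(1)}$, Assumption 2.2 bounds the advantage of any polynomial-size test by $O(N2^{-d^{0.8}})=o(1)$.

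(c) Put $\theta=\sqrt{B+N}/N$. With its coins fixed, the decoder has at most $2^B$ outputs. A uniform sign matrix agrees with one of them on a fraction $\frac12+\theta$ of the entries with probability at most $2^Be^{-2\theta^2N^2}=o(1)$. Encoding, decoding, and counting agreements is a polynomial-size test, so (b) transfers this bound to $\mathbf M$. ∎

## References

[1] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[2] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[3] S. Bahmani and J. Romberg. Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements. *Inf. Inference*, 2016.

[4] A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices. In *EUROCRYPT*, 2012.

[5] A. R. Barron. Entropy and the central limit theorem. *Ann. Probab.*, 1986.

[6] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *STOC*, 2021.

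[7] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.

[8] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.

[9] I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*, 2022.

[10] M. Hhan. Finding a shortest vector and more in $2^{n/2+o(n)}$ time using $q$-ary coset difference tree. arXiv:2609.02764, 2026.

[11] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[12] M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

[13] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

[14] M. Naor and O. Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. *J. Comput. Syst. Sci.*, 1999.

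[15] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753, 2012.

[16] C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of ring-LWE for any ring and modulus. In *STOC*, 2017.

[17] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

[18] M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*, 2021.

[19] J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457, 2020.

[20] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] A. E. Waters, A. C. Sankaranarayanan, and R. G. Baraniuk. SpaRCS: Recovering low-rank and sparse matrices from compressive measurements. In *NIPS*, 2011.

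[23] J. Wright, A. Ganesh, K. Min, and Y. Ma. Compressive principal component pursuit. arXiv:1202.4596, 2012.
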